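# FINITE LENGTH OF INERTIAL ALGORITHMS FOR MONOTONE GENERALIZED EQUILIBRIUM PROBLEMS IN EUCLIDEAN SPACES

Claude

*Autonomous unpublished manuscript*

We prove that an accelerated inertial extragradient algorithm has summable increments and summable residuals for every solvable generalized equilibrium problem in $\mathbf R^d$ given by a standard monotone bifunction and a monotone Lipschitz mapping. The same holds for an accelerated iteration of any nonexpansive mapping of $\mathbf R^d$ with a fixed point, although the plain iteration can have infinite length. For convex composite minimization in $\mathbf R^d$, the forward-backward algorithm with inertia $(n-1)/(n+\alpha-1)$, $\alpha>1$, has finite length on all solvable problems if and only if $\alpha>3$. No error bound or Kurdyka-Łojasiewicz inequality is assumed.

**Keywords:** inertial extragradient algorithm, generalized equilibrium problem, FISTA, finite length, self-contracted sequence.

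**MSC2020:** 47H05, 47J25, 65K15, 90C25.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$. Given $\Psi:C\times C\to\mathbf R$ and $A:\mathcal H\to\mathcal H$, the generalized equilibrium problem (GEP) asks for $x^*\in C$ with

$$\Psi(x^*,y)+\langle Ax^*,y-x^*\rangle\ge0,\quad\forall y\in C.\tag{1}$$

The standard assumptions, for all $x,y,z\in C$, are (H1): $\Psi(x,x)=0$; (H2): $\Psi(x,y)+\Psi(y,x)\le0$; (H3): $\limsup_{t\to0^+}\Psi((1-t)x+tz,y)\le\Psi(x,y)$; (H4): $\Psi(x,\cdot)$ is convex and lower semicontinuous. For $\Psi=0$, (1) is a variational inequality, with solution set $\mathrm{VI}(C,A)$. For $\Psi(x,y)=g(y)-g(x)$ and $A=\nabla f$ with $f,g$ convex, it is the minimization of $f+g$ over $C$.

A system of generalized equilibrium problems (SGEP) [9] couples two such inequalities for a pair $(x^*,y^*)\in C\times C$:

$$\begin{cases}\Psi_1(x^*,x)+\langle\varphi_1y^*+\mu_1^{-1}(x^*-y^*),x-x^*\rangle\ge0,&\forall x\in C,\\ \Psi_2(y^*,y)+\langle\varphi_2x^*+\mu_2^{-1}(y^*-x^*),y-y^*\rangle\ge0,&\forall y\in C.\end{cases}\tag{2}$$

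Ceng, Yao and Yin [10] treated (2), with further constraints, by a viscosity extragradient method that uses the inertial step

$$w_n=x_n+\varepsilon_n(x_n-x_{n-1}).$$

Their theorem assumes that the increments $x_n-x_{n-1}$ are bounded and that $\varepsilon_n$ vanishes at least as fast as the viscosity parameter. Inertia is thus handled as a small perturbation. This leads to the question of what undiminished inertia does to the increments.

The case of most interest is Nesterov-type inertia $\varepsilon_n\approx1-\alpha/n$ [4, 19]. For convex minimization and $\alpha>3$, it is known [3, 11] that

$$\sum_n n\|x_{n+1}-x_n\|^2<\infty.\tag{3}$$

More general coefficients are treated in [2]. Estimates of the same type, for increments and residuals, hold for accelerated methods for monotone and nonexpansive mappings [6, 8, 23]. Convergence of the iterates in the critical case $\alpha=3$ was proved recently [7, 16]. However, (3) allows increments of size $1/(n\log n)$, so it does not decide whether the *length* $\sum_n\|x_{n+1}-x_n\|$ is finite.

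Finite length is usually derived from the Kurdyka-Łojasiewicz inequality [1, 20], which convex functions need not satisfy. For gradient flows and proximal gradient methods without inertia in $\mathbf R^d$, it follows from the theory of self-contracted curves [5, 13, 15, 18]. Inertial sequences oscillate and need not be self-contracted. Böhm and Daniilidis [5] suggested that the relaxed notion of [14] might be relevant to accelerated methods. In the other direction, Ryu [21] found a planar trajectory of infinite length for the continuous Nesterov flow with $\alpha=3$.

We prove the following for solvable problems in $\mathbf R^d$.

(i) For (1) under (H1)-(H4) with $A$ monotone and Lipschitz, an inertial extragradient algorithm with $\alpha>2$ has finite length and summable residuals. So does a related iteration for any nonexpansive mapping, which covers (2) under the usual step size conditions (Theorem 3.1). Without inertia this fails already in $\mathbf R^2$ (Example 3.1).

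(ii) For convex minimization, the inertial forward-backward algorithm has finite length when $\alpha>3$, and the square roots of its objective gaps are summable (Theorem 3.2).

(iii) For $1<\alpha\le3$, including Nesterov's original rule, its length can be infinite for a convex function of one variable with Lipschitz derivative (Theorem 3.3).

The algorithms and their energy functions come from the cited works. The new step is to centre the energy at later iterates instead of at a solution, and then to convert (3) into summability by a geometric argument (Lemmas 3.1 and 3.2). Finite dimension is necessary. We do not treat pseudomonotone mappings or the upper-level selection in [10].

## 2. Preliminaries

A mapping $\varphi$ is *$\zeta$-inverse-strongly monotone*, with $\zeta>0$, if $\langle\varphi x-\varphi y,x-y\rangle\ge\zeta\|\varphi x-\varphi y\|^2$ for all $x,y$. A mapping $S$ is *strictly pseudocontractive* if $I-S$ is inverse-strongly monotone. Nonexpansive mappings have this property. We use three known facts.

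**Lemma 2.1** ([12]). *Let $\Psi$ satisfy (H1)-(H4) and let $\lambda>0$. For each $x\in\mathcal H$ there is exactly one $z=T^\Psi_\lambda x\in C$ such that $\lambda\Psi(z,y)\ge\langle x-z,y-z\rangle$ for all $y\in C$. The mapping $T_\lambda^\Psi$ is nonexpansive.*

Hence the solutions of (1) are the fixed points of $T^\Psi_\lambda(I-\lambda A)$.

**Lemma 2.2** ([9]). *For $i=1,2$, let $\Psi_i$ satisfy (H1)-(H4), let $\varphi_i:\mathcal H\to\mathcal H$ be $\zeta_i$-inverse-strongly monotone and let $0<\mu_i<2\zeta_i$. Then*
$$G=T^{\Psi_1}_{\mu_1}(I-\mu_1\varphi_1)T^{\Psi_2}_{\mu_2}(I-\mu_2\varphi_2)$$
*is nonexpansive. A pair $(x^*,y^*)$ solves (2) exactly when $Gx^*=x^*$ and $y^*=T^{\Psi_2}_{\mu_2}(I-\mu_2\varphi_2)x^*$.*

**Lemma 2.3** ([4]). *Let $f$ be convex with $L$-Lipschitz gradient, let $g$ be proper, convex and lower semicontinuous, and let $F=f+g$. If $0<\mu\le1/L$ and $w^+=\operatorname{prox}_{\mu g}(w-\mu\nabla f(w))$, then*
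$$2\mu F(w^+)+\|w^+-u\|^2\le2\mu F(u)+\|w-u\|^2,\quad\forall u\in\mathcal H.$$

## 3. Main results

From now on $\mathcal H=\mathbf R^d$. We consider three settings.

(C1): $\Psi$ satisfies (H1)-(H4), $A$ is monotone and $L$-Lipschitz on $\mathbf R^d$, $\lambda>0$ satisfies $\lambda L<1$, and (1) has a solution.

(C2): $G:\mathbf R^d\to\mathbf R^d$ is nonexpansive and has a fixed point.

(C3): $f,g,F,\mu$ are as in Lemma 2.3, and $F$ has a minimizer.

In each setting, $x^*$ denotes a solution nearest to the starting point $x_0$, and $R=\|x_0-x^*\|$. For the first two algorithms, fix $r>1$ and $\gamma\in(0,1)$, and put
$$\theta_n=\frac n{n+r},\qquad c=\frac{\gamma(r-1)}r.$$

**Algorithm 3.1.** *Under (C1), take $z_0=x_0$ and $v_0=0$. For $n\ge0$:*

*Step 1. Put $w_n=\theta_nx_n+(1-\theta_n)z_n$ and $y_n=w_n-\theta_nv_n$.*

*Step 2. Put $x_{n+1}=T^\Psi_\lambda(w_n-\lambda Ay_n)$.*

*Step 3. Put $v_{n+1}=w_n-x_{n+1}+\lambda(Ax_{n+1}-Ay_n)$ and $z_{n+1}=z_n-cv_{n+1}$.*

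**Algorithm 3.2.** *Under (C2), take $u_1=z_0=x_0$. For $n\ge1$, put*
$$v_n=u_n-Gu_n,\qquad z_n=z_{n-1}-cv_n,\qquad u_{n+1}=\theta_nGu_n+(1-\theta_n)z_n.$$

**Algorithm 3.3.** *Under (C3), take $\{\varepsilon_n\}\subset[0,1]$ and $w_0=x_0$. For $n\ge1$, put*
$$x_n=\operatorname{prox}_{\mu g}(w_{n-1}-\mu\nabla f(w_{n-1})),\qquad w_n=x_n+\varepsilon_n(x_n-x_{n-1}).$$

**Remark 3.1.** Eliminating $z_n$ from Algorithms 3.1 and 3.2 gives, respectively,
$$w_n=x_n+\frac{n-1}{n+r}(x_n-x_{n-1})+\frac{(n+r-1)(w_{n-1}-x_n)-rcv_n}{n+r},$$
$$u_{n+1}=u_n+\frac{n-1}{n+r}(Gu_n-Gu_{n-1})-\frac{1+rc}{n+r}v_n.$$
These are inertial steps with $\alpha=r+1$ and a correction term. Algorithm 3.1 is the fast extragradient method [17] with a moving anchor, as in Yuan and Zhang [23]. For $\gamma=1/2$, Algorithm 3.2 is the fast Krasnosel'skiĭ-Mann recursion of Boţ and Nguyen [8].

We begin with two geometric lemmas. The second half of the next proof adapts the width argument of [13, 14, 18]. The first half removes the additive errors.

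**Lemma 3.1.** *Let $\xi_0,\dots,\xi_m\in\mathbf R^d$ have diameter at most $D$, and let $b_0,\dots,b_m\ge0$ satisfy*
$$\|\xi_j-\xi_k\|\le\|\xi_i-\xi_k\|+b_i+b_j,\quad i<j<k.\tag{4}$$
*Then, with $M=32(d+1)$ and a constant $K_d$ depending only on $d$,*
$$\sum_{j<m}\|\xi_{j+1}-\xi_j\|\le K_dD+M\sum_{j\le m}b_j.$$

*Proof.* Among all nonempty subsequences, choose one that maximizes its length minus $M$ times the sum of its $b_j$. It suffices to bound the length of this subsequence by $K_dD$. We may assume that it has at least two terms. Relabel it as $\{\xi_j\}$, which still satisfies (4), and put $\ell_j=\|\xi_{j+1}-\xi_j\|$.

Deleting a point reduces the length by at most twice either adjacent edge. Maximality therefore gives $b_j,b_{j+1}\le2\ell_j/M$. Let $i<j$ and $\delta=\|\xi_i-\xi_j\|$. We claim that
$$\ell_i\le4\delta,\qquad\ell_{j-1}\le4\delta.\tag{5}$$
This is clear if $j=i+1$. Otherwise, the triangle inequality and (4) give $\ell_i\le2\delta+b_i+b_{i+1}\le2\delta+\ell_i/2$. Then $b_i\le\delta$, and (4) gives $\ell_{j-1}\le\delta+b_i+b_{j-1}\le2\delta+\ell_{j-1}/2$. This proves (5).

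It follows that $b_i+b_j\le\nu\|\xi_i-\xi_j\|$, where $\nu=16/M=1/(2d+2)$. Inserting this into (4) and squaring, we obtain
$$\langle\xi_j-\xi_i,\xi_k-\xi_i\rangle\ge-\nu\|\xi_j-\xi_i\|\|\xi_k-\xi_i\|,\quad j,k>i.$$

Fix $i$ with $\ell_i>0$. By (5), the unit vectors $\omega_k=(\xi_k-\xi_i)/\|\xi_k-\xi_i\|$, $k>i$, are defined. Let $p$ be the point of least norm in their convex hull. By Carathéodory's theorem, $p$ is a convex combination of at most $d+1$ of them, so $\|p\|^2\ge\frac1{d+1}-\nu=\nu$. Minimality gives $\langle p/\|p\|,\omega_k\rangle\ge\sqrt\nu$ for all $k>i$.

Let $\mathcal N$ be a fixed finite $\sqrt\nu/2$-net of the unit sphere. By (5), some $\omega\in\mathcal N$ satisfies
$$\langle\omega,\xi_k-\xi_i\rangle\ge\sqrt\nu\,\ell_i/8,\quad\forall k>i.$$
Each term of $\sum_{\omega\in\mathcal N}\min_{k\ge i}\langle\omega,\xi_k\rangle$ is nondecreasing in $i$, so this sum increases by at least $\sqrt\nu\,\ell_i/8$ from $i$ to $i+1$. Its total increase is at most $|\mathcal N|D$. We may take $K_d=8|\mathcal N|/\sqrt\nu$. □

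**Lemma 3.2.** *In the situation of Lemma 3.1, suppose that $\Lambda\ge1$ and $e_0,\dots,e_m\in[0,D]$ satisfy*
$$\Big(\sum_{i<l<j}e_l^2\Big)^{1/2}\le\Lambda\big(\|\xi_i-\xi_j\|+b_i+b_j\big)\quad(i<j),\qquad\sum_jb_j\le\Lambda\sum_je_j.\tag{6}$$
*Then $\sum_je_j\le KD$, where $K$ depends only on $d$ and $\Lambda$.*

*Proof.* Put $\Sigma=\sum_je_j$, and choose an integer $P\ge2$ with $(M+2)\Lambda^2\sqrt P\le(P-1)/2$. We may assume $m\ge2P$, since otherwise $\Sigma\le2PD$. Apply Lemma 3.1 to each residue class of indices modulo $P$ and add:
$$\sum_{i=0}^{m-P}\|\xi_{i+P}-\xi_i\|\le PK_dD+M\Lambda\Sigma.$$
By (6) and the Cauchy-Schwarz inequality,
$$\sum_{i<l<i+P}e_l\le\Lambda\sqrt P\big(\|\xi_{i+P}-\xi_i\|+b_i+b_{i+P}\big).$$
Sum over $0\le i\le m-P$. Every $l\in[P,m-P]$ is counted $P-1$ times, so
$$(P-1)(\Sigma-2PD)\le\Lambda P^{3/2}K_dD+(M+2)\Lambda^2\sqrt P\,\Sigma.$$
The last term is at most $(P-1)\Sigma/2$ and can be absorbed on the left. □

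We now analyse Algorithms 3.1 and 3.2 together. For Algorithm 3.2, set $v_0=0$ and $x_n=(u_n+Gu_n)/2$ for $n\ge1$. Until the end of Theorem 3.1, $K$ denotes constants that depend only on $d,r,\gamma$ and, for Algorithm 3.1, on $\lambda L$.

**Lemma 3.3.** *Put $s_n=\theta_nx_n+(1-\theta_n)z_n-x_{n+1}$. For both algorithms,*
$$\|s_n-v_{n+1}\|\le\|s_n-\theta_nv_n\|,\qquad\|s_n\|\le K(\|v_n\|+\|v_{n+1}\|)\quad(n\ge0),\tag{7}$$
$$\langle v_n-v_m,x_n-x_m\rangle\ge0,\qquad\langle v_n,x_n-x^*\rangle\ge0\quad(n,m\ge1).\tag{8}$$

*Proof.* In Algorithm 3.1,
$$\|s_n-v_{n+1}\|\le\lambda L\|x_{n+1}-y_n\|=\lambda L\|s_n-\theta_nv_n\|.$$
This gives (7) with $K=1/(1-\lambda L)$. Steps 2 and 3 also give
$$x_n=T^\Psi_\lambda(x_n-\lambda Ax_n+v_n),\quad n\ge1.\tag{9}$$
Thus $\lambda\Psi(x_n,y)+\lambda\langle Ax_n,y-x_n\rangle\ge\langle v_n,y-x_n\rangle$ for $y\in C$. The pair $(x^*,0)$ satisfies the same inequality. Adding two such inequalities and using (H2) and the monotonicity of $A$ yields (8).

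In Algorithm 3.2, $s_n=(v_{n+1}+\theta_nv_n)/2$, which gives (7). Moreover,
$$2\langle v_n-v_m,x_n-x_m\rangle=\|u_n-u_m\|^2-\|Gu_n-Gu_m\|^2\ge0.$$
The same computation applies with $x^*$ in place of $u_m$. □

The next energy estimate is of the type used in [23]. We need it for an arbitrary centre $y$.

**Lemma 3.4.** *Put $\eta=2c(1-\gamma)/r$ and*
$$H_n=n^2\|v_n\|^2+2rn\langle v_n,x_n-z_n\rangle,\qquad E_n(y)=\|z_n-y\|^2+\frac\gamma{r^2}H_n.$$
*For all $y\in\mathbf R^d$ and $n\ge1$,*
$$E_n(y)+\eta n\|v_n\|^2+2c\langle v_n,x_n-y\rangle\le E_{n-1}(y).\tag{10}$$
*In particular, $\sum_nn\|v_n\|^2\le R^2/\eta$ and $\|z_n-x^*\|^2\le R^2/(1-\gamma)$.*

*Proof.* For $n\ge0$, the definition of $s_n$ gives
$$n(x_{n+1}-x_n)=r(z_n-x_{n+1})-(n+r)s_n,$$
$$(n+r)(x_{n+1}-x_n)=r(z_n-x_n)-(n+r)s_n.$$
Insert these into $n(n+r)\langle v_{n+1}-v_n,x_{n+1}-x_n\rangle\ge0$ to get
$$(n+r)^2\langle s_n,v_{n+1}-\theta_nv_n\rangle+r(n+r)\langle v_{n+1},x_{n+1}-z_n\rangle\le rn\langle v_n,x_n-z_n\rangle.$$
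By (7), $2\langle s_n,v_{n+1}-\theta_nv_n\rangle\ge\|v_{n+1}\|^2-\theta_n^2\|v_n\|^2$. With $m=n+1$ and $z_n=z_m+cv_m$, it follows that
$$H_m+\big[2m(r-1)(1-\gamma)+(r-1)^2\big]\|v_m\|^2+2r(r-1)\langle v_m,x_m-z_n\rangle\le H_n.$$
Multiply by $\gamma/r^2$ and use
$$2c\langle v_m,x_m-z_n\rangle=2c\langle v_m,x_m-y\rangle+\|z_m-y\|^2-\|z_n-y\|^2-c^2\|v_m\|^2.$$
The resulting coefficient of $\|v_m\|^2$ is $\eta m+c^2(1/\gamma-1)\ge\eta m$. This proves (10).

Finally, $E_0(x^*)=R^2$ and
$$E_n(x^*)=(1-\gamma)\|z_n-x^*\|^2+\gamma\Big\|z_n-x^*-\frac nrv_n\Big\|^2+\frac{2\gamma n}r\langle v_n,x_n-x^*\rangle.$$
The last two assertions follow from (8) and (10). □

**Lemma 3.5.** *Put $\sigma_q=\frac1q\sum_{n\le q}n\|v_n\|$. Then*
$$\|x_q-z_q\|\le K\sigma_q,\qquad\sum_n\|x_{n+1}-x_n\|\le K\sum_n\|v_n\|.\tag{11}$$
*Moreover, for $1\le p\le q\le N$ and $\beta=p\|v_p\|+q\|v_q\|+q\|v_N\|+\sigma_p+\sigma_q$,*
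$$\max\Big\{\|x_q-x_N\|,\ \Big(\eta\sum_{p<n\le q}n\|v_n\|^2\Big)^{1/2}\Big\}\le\|x_p-x_N\|+K\beta.\tag{12}$$

*Proof.* Let $\delta_n=\|x_n-z_n\|$, so that $\delta_0=0$. By (7),
$$\delta_{n+1}\le\theta_n\delta_n+K(\|v_n\|+\|v_{n+1}\|),$$
$$\|x_{n+1}-x_n\|\le(1-\theta_n)\delta_n+K(\|v_n\|+\|v_{n+1}\|).$$
Adding these and summing over $n$ gives the second part of (11). Multiplying the first by $n+r$ and summing over $n<q$ gives
$$q\delta_q+(r-1)\sum_{n\le q}\delta_n\le Kq\sigma_q.$$
This proves the first part of (11). Since $n(1-\theta_n)\le r$, it also yields
$$\sum_{n=1}^q\|x_n-x_q\|\le\sum_{n<q}n\|x_{n+1}-x_n\|\le Kq\sigma_q.$$

Now take $y=x_N$. By (8),
$$-\sum_{p<n\le q}\langle v_n,x_n-y\rangle\le\|v_N\|\sum_{n=1}^q\|x_n-y\|\le\beta\|z_q-y\|+K\beta^2.$$
Also $|H_p|+|H_q|\le K\beta^2$ and $c<1$. Summing (10) over $p<n\le q$ and completing the square, we obtain
$$(\|z_q-y\|-\beta)^2+\eta\sum_{p<n\le q}n\|v_n\|^2\le\|z_p-y\|^2+K\beta^2.$$
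Taking square roots and using (11) gives (12). □

**Theorem 3.1.** *Let $r>1$ and $\gamma\in(0,1)$. Under (C1), the sequence $\{x_n\}$ of Algorithm 3.1 converges to a solution of (1), and*
$$\sum_{n\ge1}\Big(\|x_{n+1}-x_n\|+\|x_n-T_\lambda^\Psi(x_n-\lambda Ax_n)\|\Big)\le KR.$$
*Under (C2), the sequence $\{u_n\}$ of Algorithm 3.2 converges to a fixed point of $G$, and*
$$\sum_{n\ge1}\big(\|u_{n+1}-u_n\|+\|u_n-Gu_n\|\big)\le KR.$$
*In both cases $R/c\le\sum_n\|v_n\|\le KR$. The constant $K$ depends only on $d,r,\gamma$ and, in the first case, on $\lambda L$.*

*Proof.* Let $I_j=\{n:2^j\le n<2^{j+1}\}$ and $e_j=(\sum_{n\in I_j}n\|v_n\|^2)^{1/2}$. Choose $n_j\in I_j$ minimizing $\|v_n\|$, and put $\xi_j=x_{n_j}$. By the Cauchy-Schwarz inequality,
$$2^j\|v_{n_j}\|\le\sum_{n\in I_j}\|v_n\|\le e_j.\tag{13}$$
Lemma 3.4 gives $e_j\le KR$ and $\sigma_n\le KR$. Together with (11), it also shows that $\{x_n\}$ has diameter at most $KR$.

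Fix $m$ and put $\tilde e_j=\sum_{l=0}^m2^{-|l-j|}e_l$. For $j\le k\le m$, (13) gives
$$n_j\|v_{n_k}\|\le2\tilde e_j,\qquad\sigma_{n_j}\le2\tilde e_j.$$
Apply (12) with $(p,q,N)=(n_i,n_j,n_k)$, where $i<j\le k\le m$. Then $\beta\le6(\tilde e_i+\tilde e_j)$. The case $k>j$ gives (4) with $b_j=K\tilde e_j$, and the case $k=j$ gives the first inequality of (6). The second inequality of (6) holds because $\sum_{j\le m}\tilde e_j\le3\sum_{j\le m}e_j$.

Lemma 3.2 now gives $\sum_{j\le m}e_j\le KR$, with $K$ independent of $m$. By (13) and (11),
$$\sum_n\|v_n\|+\sum_n\|x_{n+1}-x_n\|\le KR.$$
For Algorithm 3.1, the residual at $x_n$ is at most $\|v_n\|$, by (9) and Lemma 2.1. For Algorithm 3.2, $u_n=x_n+v_n/2$. This proves the upper bounds.

By continuity, the limit $\bar x$ is a solution. Since $\sum_n\|v_n\|<\infty$, we have $\sigma_n\to0$, and so $z_n\to\bar x$. Hence $R\le\|z_0-\bar x\|\le c\sum_n\|v_n\|$. □

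By Lemma 2.2, the second part of the theorem applies to every solvable SGEP satisfying the hypotheses of that lemma. The first part also covers the monotone version of the constraint set in [10].

**Corollary 3.1.** *Let $G$ be as in Lemma 2.2 and let $A$ be monotone and Lipschitz. Let $\mathcal W$ be a linear map from $\mathbf R^d$ to a Hilbert space $\mathcal H_2$, and let $\overline S$ and $S$ be strictly pseudocontractive on $\mathbf R^d$ and $\mathcal H_2$. Suppose that*
$$\Xi=\{x\in\mathrm{VI}(C,A):Gx=\overline Sx=x,\ S\mathcal Wx=\mathcal Wx\}\ne\emptyset.$$
*Apply Algorithm 3.1 with $\Psi=0$ to*
$$B=A+(I-G)+(I-\overline S)+\mathcal W^*(I-S)\mathcal W,$$
*with $L$ a Lipschitz constant of $B$. Then $\{x_n\}$ has finite length and converges to a point of $\Xi$.*

*Proof.* The mapping $B$ is monotone and Lipschitz, and $\Xi\subset\mathrm{VI}(C,B)$. Let $x\in\mathrm{VI}(C,B)$ and $p\in\Xi$. Then $\langle Bx,x-p\rangle\le0$, while each of the four summands of $B$ contributes a nonnegative term. Inverse-strong monotonicity forces $Gx=\overline Sx=x$ and $S\mathcal Wx=\mathcal Wx$. Thus $Bx=Ax$ and $x\in\Xi$. Now apply Theorem 3.1. □

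We turn to Algorithm 3.3, which has no correction term. The growth condition below and the energy in the proof follow [2, 11].

**Theorem 3.2.** *Assume (C3), and let $\varepsilon_n=(t_n-1)/t_{n+1}$, where*
$$1\le t_n\le t_{n+1},\qquad t_{n+1}^2-t_n^2\le\kappa t_{n+1}\quad(n\ge1)\tag{14}$$
*for some $\kappa\in[0,1)$. Then Algorithm 3.3 converges to a minimizer of $F$, and*
$$\sum_n\|x_{n+1}-x_n\|\le KR,$$
*where $K$ depends only on $d,\kappa,t_1$. This includes $\varepsilon_n=(n-1)/(n+\alpha-1)$ with $\alpha>3$. In that case also*
$$\sum_{n\ge1}\sqrt{F(x_n)-\min F}\le K(d,\alpha)\frac R{\sqrt\mu}.$$

*Proof.* Put $\phi=2\mu(F-\min F)$ and, for $n\ge1$,
$$\Delta_n=x_n-x_{n-1},\qquad U_n=\phi(x_n)+\|\Delta_n\|^2,\qquad z_n=x_n+(t_n-1)\Delta_n.$$
Lemma 2.3 with $u=x_n$ gives $U_{n+1}\le\phi(x_n)+\varepsilon_n^2\|\Delta_n\|^2$. Using $\varepsilon_n^2\le1-1/t_n$ and (14), we get
$$U_{n+1}\le U_n-\frac{\|\Delta_n\|^2}{t_n},\qquad t_{n+1}^2U_{n+1}\le t_n^2U_n+\kappa t_{n+1}\phi(x_n)-t_n\|\Delta_n\|^2.\tag{15}$$
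For $y\in\operatorname{dom}g$, Lemma 2.3 with $u=x_n+(y-x_n)/t_{n+1}$ and convexity give
$$t_{n+1}^2\phi(x_{n+1})+\|z_{n+1}-y\|^2\le\big(t_n^2-(1-\kappa)t_{n+1}\big)\phi(x_n)+\|z_n-y\|^2+t_{n+1}\phi(y).$$
In this proof, let $\eta=(1-\kappa)/2$ and $E_n(y)=\|z_n-y\|^2+t_n^2\phi(x_n)+\eta t_n^2U_n$. Combining the last two displays yields
$$E_{n+1}(y)+\eta t_nU_n\le E_n(y)+t_{n+1}\phi(y).\tag{16}$$
Lemma 2.3 also gives $\phi(x_1)+\|x_1-x^*\|^2\le R^2$, so $E_1(x^*)\le KR^2$. By (16) with $y=x^*$, we have $\sum_nt_nU_n\le KR^2$ and $\|x_n-x^*\|\le KR$.

Put $\tau_n=t_1+\dots+t_n$. Condition (14) implies $t_n^2\le t_1\tau_n$ and $t_{n+1}\le t_n+1$, hence $\tau_{n+1}\le3\tau_n$. Let $n_j$ be the first index with $\tau_{n_j}\ge4^jt_1$. Then $n_0=1$ and $\tau_{n_j}<3\cdot4^jt_1$. Set $\xi_j=x_{n_j}$ and $e_j=2^j\sqrt{U_{n_j}}$. Since $U_n$ is nonincreasing,
$$\sum_{n_{l-1}<n\le n_l}t_nU_n\ge e_l^2/4,\quad l\ge1.$$
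Consequently $e_j\le KR$ for all $j\ge0$. Also $\|z_{n_j}-\xi_j\|^2\le t_{n_j}^2U_{n_j}\le Ke_j^2$.

For $i<j\le k$, sum (16) over $n_i\le n<n_j$ with $y=\xi_k$. The error terms add up to at most $\tau_{n_j}U_{n_j}\le Ke_j^2$. Hence
$$\|z_{n_j}-\xi_k\|^2+\frac\eta4\sum_{i<l<j}e_l^2\le\|z_{n_i}-\xi_k\|^2+K(e_i^2+e_j^2).$$
This gives (4) and (6) with $b_j=Ke_j$. By Lemma 3.2, $\sum_je_j\le KR$.

By the Cauchy-Schwarz inequality and (15),
$$\sum_{n_j\le n<n_{j+1}}\|\Delta_n\|\le(\tau_{n_{j+1}}U_{n_j})^{1/2}\le Ke_j.$$
Summing over $j$ proves the length bound. The limit minimizes $F$, because $U_n\to0$ and $F$ is lower semicontinuous.

For the last assertion, take $t_n=1+(n-1)/(\alpha-1)$ and $\kappa=2/(\alpha-1)$. Then $n_{j+1}\le K2^j$, and so $\sum_n\sqrt{U_n}\le K\sum_je_j\le KR$. □

To show that $\alpha=3$ is the exact threshold, we use the differential equation and the energy of [22]. For $0<\epsilon\le1/4$, let $h_\epsilon$ be the odd continuous function that equals $0$ on $[0,\epsilon]$, equals $1$ on $[2\epsilon,\infty)$, and is affine in between.

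**Lemma 3.6.** *Let $1<\alpha\le3$, and let $X$ be the solution of*
$$\ddot X+\frac\alpha t\dot X+h_\epsilon(X)=0\tag{17}$$
*that equals $1-t^2/(2\alpha+2)$ on $[0,1]$. Then $|X(t)|<1$ for $t>0$, and $\int_1^\infty|\dot X|\,dt\to\infty$ as $\epsilon\to0$.*

*Proof.* Let $\psi(s)=\int_0^sh_\epsilon$. Then $|s|-2\epsilon\le\psi(s)\le sh_\epsilon(s)\le|s|$. The energy $U=\psi(X)+\dot X^2/2$ satisfies
$$-6U/t\le\dot U=-\alpha\dot X^2/t\le0.$$
For $t>0$ we have $U(t)<\psi(1)\le1$, so $|X(t)|<1$.

Fix $t\ge2^{11}$ and put $v=\sqrt{2U(t)}$. On $[t,2t]$,
$$|\dot X|\le v,\qquad|X|\le v+2\epsilon,\qquad U\ge2^{-7}v^2.$$
At time $s$, (17) gives $U\le\frac32\dot X^2-\frac d{ds}(X\dot X)-\frac\alpha sX\dot X$. Integrating over $[t,2t]$ and dividing by $v$, we obtain
$$\frac32\int_t^{2t}|\dot X|\,ds\ge2^{-7}tv-5(v+2\epsilon)\ge2^{-8}tv-10\epsilon.\tag{18}$$

The function $Q=t^2U+2tX\dot X+(\alpha-1)X^2$ satisfies $Q(0)=\alpha-1$ and
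$$\dot Q=2t\big(\psi(X)-Xh_\epsilon(X)\big)+(3-\alpha)t\dot X^2\ge-4\epsilon t.$$
Hence, if $t^2\le(\alpha-1)/(4\epsilon)$,
$$\alpha-1\le2Q(t)\le(tv+2|X(t)|)^2\le(2tv+4\epsilon)^2.$$
For small $\epsilon$, the right-hand side of (18) is therefore bounded below by a positive constant depending only on $\alpha$. The number of dyadic intervals to which this applies tends to infinity as $\epsilon\to0$. □

**Theorem 3.3.** *Let $\{\varepsilon_n\}\subset[0,1]$ satisfy $n(1-\varepsilon_n)\to\alpha\in(1,3]$. There is a convex function $f:\mathbf R\to\mathbf R$, with a minimizer and a $1$-Lipschitz derivative, for which Algorithm 3.3 with $g=0$, $\mu=1$ and $x_0=0$ has infinite length.*

*Proof.* Write $\varphi=f'$ and $\Delta_n=x_n-x_{n-1}$, so that $\Delta_{n+1}=\varepsilon_n\Delta_n-\varphi(w_n)$. Call $\varphi$ *admissible* if it is continuous, has finitely many affine pieces with slopes in $[0,1)$, and has a nondegenerate compact interval $J$ as its zero set. We may assume that every admissible $\varphi$ gives finite length, since otherwise we are done. Fix an admissible $\varphi$. Then $x_n$ and $w_n$ converge to some $\bar x\in J$.

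*Step 1. We have $\varphi(w_n)=0$ for all large $n$.*

This is clear if $\bar x$ is interior to $J$. By symmetry, suppose that $\bar x=\max J$. For large $n$, $\varphi(w_n)=a(w_n-\bar x)_+$ with $a\in(0,1)$.

Suppose that $\Delta_n<0$ for some large $n$. Then all later increments are negative and $|\Delta_{k+1}|\ge\varepsilon_k|\Delta_k|$. Since $\varepsilon_k\to1$, it follows that $(x_k-\bar x)/|\Delta_k|\to\infty$. This contradicts
$$|\Delta_{k+1}|\ge\varphi(w_k)\ge a(x_{k+1}-\bar x).$$
So $\{x_n\}$ is eventually nondecreasing, and $x_{n+1}\le\bar x$ for large $n$. If $w_n>\bar x$, then $x_{n+1}-\bar x=(1-a)(w_n-\bar x)>0$, which is impossible. This proves Step 1. Eventually $\Delta_{n+1}=\varepsilon_n\Delta_n$, and $\alpha>1$ gives $n\Delta_n\to0$.

*Step 2. There are admissible functions, arbitrarily close to $\varphi$ in the supremum norm and with zero set inside $J$, that give arbitrarily large length.*

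By symmetry, we may choose $\rho>0$ with $[\bar x-2\rho,\bar x]\subset J$. Put $\hat x=\bar x-\rho$. By Lemma 3.6, we can fix $\epsilon$ and $T$ so that $\rho\int_1^T|\dot X|\,dt$ exceeds any prescribed number. For small $\delta>0$, the function
$$\tilde\varphi(x)=\varphi(x)+\rho\delta^2h_\epsilon\big((x-\hat x)/\rho\big)$$
is admissible and has its zero set inside $J$. Let $\tilde x_n,\tilde w_n$ be its iterates, and put
$$D_n=\frac{\tilde x_n-x_n}{\rho\delta^2},\qquad D_n'=D_n-D_{n-1},$$
$$Y_n=\frac{\tilde w_n-\hat x}\rho=\frac{w_n-\hat x}\rho+\delta^2(D_n+\varepsilon_nD_n').$$
For each fixed $n$, $D_n$ is bounded independently of $\delta$. Choose $N$ such that $w_n\in J$ and $(w_n-\hat x)/\rho\ge7/8$ for $n\ge N$. Whenever $n\ge N$ and $Y_n\ge1/2$, we have $\varphi(\tilde w_n)\ge0$, and so
$$D'_{n+1}\le\varepsilon_nD'_n-1,\tag{19}$$
with equality if $\tilde w_n\in J$.

Hence there is $N'\ge N$, independent of $\delta$, such that $D_{N'}\le0$ and $D'_{N'}\le0$ for all small $\delta$. From $N'$ on, as long as $Y_n\ge1/2$, these signs persist. Thus $\hat x\le\tilde w_n\le w_n$, and (19) is an equality. Since $n(1-\varepsilon_n)\to\alpha$, the solution of this equality satisfies
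$$D_n'=-\frac n{\alpha+1}+o(n),\qquad D_n=-\frac{n^2}{2\alpha+2}+o(n^2),$$
uniformly in $\delta$. For small $\delta$, the condition $Y_n\ge1/2$ therefore persists up to $n_*=\lceil1/\delta\rceil$.

Put $X_n=(\tilde x_n-\hat x)/\rho$ and $V_n=(X_n-X_{n-1})/\delta$. Since $x_n\to\bar x$ and $n\Delta_n\to0$, we obtain $(X_{n_*},V_{n_*})\to(X(1),\dot X(1))$ as $\delta\to0$. As long as $|Y_n|\le1$, we have $\varphi(\tilde w_n)=0$ and
$$V_{n+1}=V_n-\delta\Big[\frac{n(1-\varepsilon_n)}{n\delta}V_n+h_\epsilon(X_n+\varepsilon_n\delta V_n)\Big],\qquad X_{n+1}=X_n+\delta V_{n+1}.$$
On $1\le n\delta\le T$, this is a one-step scheme for the Lipschitz equation (17), with local error $o(\delta)$ uniformly. By the discrete Gronwall inequality, its solution converges uniformly to $(X,\dot X)$. Since $\max_{[1,T]}|X|<1$, the restriction $|Y_n|\le1$ holds throughout for small $\delta$. Thus the length of $\{\tilde x_n\}$ is at least $\rho\int_1^T|\dot X|\,dt-o(1)$. This proves Step 2.

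*Step 3. Passage to the limit.*

Among $1$-Lipschitz functions, each finite partial sum of the length depends continuously on $\varphi$ in the supremum norm. By Step 2, we can inductively choose admissible $\varphi_k$ with nested zero sets and integers $N_k$ such that $\|\varphi_{k+1}-\varphi_k\|_\infty\le2^{-k}$ and, for every $j\le k$, the first $N_j$ steps for $\varphi_k$ have total length greater than $j$.

The uniform limit $\varphi_\infty$ is nondecreasing and $1$-Lipschitz, and it has a zero. Its first $N_j$ steps have total length at least $j$ for every $j$. Take $f$ to be a primitive of $\varphi_\infty$. □

Nesterov's rule $t_1=1$, $t_{n+1}^2-t_n^2=t_{n+1}$ gives $n(1-\varepsilon_n)\to3$. Hence Theorem 3.2 fails for $\kappa=1$. The next example shows that the conclusion of Theorem 3.1 fails for the plain iteration.

**Example 3.1.** We construct a solvable SGEP in $\mathbf R^2=\mathbf C$ for which $x_{n+1}=Gx_n$ has infinite length. Define continuous positive functions $a,b$ on $(0,\infty)$ as follows. Let $R_1=1/2$, with $a=R_1^2$ and $b=R_1$ on $[R_1,\infty)$. Given $R_k$, put $b=R_k$ on $[R_k/4,R_k]$ and
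$$b(\rho)=R_k+R_k^2\ln(4\rho/R_k)\quad\text{on }[R_{k+1},R_k/4].$$
Here $R_{k+1}\in(0,R_k/4)$ is chosen by the intermediate value theorem so that $b(R_{k+1})=R_{k+1}$. Let $a=R_k^2$ on $[R_{k+1},R_k/2]$, and let $a$ be affine on $[R_k/2,R_k]$.

Set $V(x)=(a(|x|)+ib(|x|))x$ and $V(0)=0$. In the polar frame, the symmetric part of the Jacobian of $V$ is
$$\begin{pmatrix}a+\rho a'&\rho b'/2\\ \rho b'/2&a\end{pmatrix}.$$
It is positive semidefinite because $a'\ge0$ and $|\rho b'|\le a$. So $V$ is continuous and monotone. Taking $C=\mathbf R^2$, $\Psi_1(x,y)=\langle Vx,y-x\rangle$, $\Psi_2=0$, $\varphi_1=\varphi_2=0$ and $\mu_1=\mu_2=1$ gives $G=(I+V)^{-1}$.

Start with $|x_0|=1$. Since $a>0$, the norms $|x_n|$ decrease to zero. Whenever $|x_n|\le R_k/2$, we have $|x_{n-1}|\le(1+2R_k^2)|x_n|\le\frac32|x_n|$. Therefore the steps ending in the annulus $R_k/4\le|x|\le R_k/2$ reduce the norm by at least $R_k/8$ in total. Each of them satisfies
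$$|x_{n-1}-x_n|\ge R_k|x_n|\ge\frac{|x_{n-1}|-|x_n|}{2R_k}.$$
Each of these disjoint annuli thus contributes at least $1/16$ to the length.

**Remark 3.2.** Three further observations delimit Theorem 3.1.

(a) The condition $r>1$ cannot be weakened to $r\ge1$. For $r=1$ and $G=-I$, Algorithm 3.2 gives $u_n=x_0/n$ for odd $n$ and $u_n=0$ for even $n$. Both series then diverge if $x_0\ne0$.

(b) Finite dimension is necessary. For $Gx=(1-a)x$ on $\mathbf R$, with $a\in(0,1)$ and $x_0=1$, Algorithm 3.2 has length at least $1$. Each fixed increment tends to zero as $a\to0$. Hence there are numbers $a_k\in(0,1)$ and disjoint finite sets of indices on which the corresponding lengths are at least $1/2$. On $\ell^2$, the mapping $G=\operatorname{diag}(1-a_k)$ and the point $x_0=(1/k)_{k\ge1}$ then give length at least $\sum_k1/(2k)=\infty$.

(c) Viscosity generally prevents summable residuals. Let $x_{n+1}=a_nf_0(x_n)+(1-a_n)Gx_n$, where $f_0$ is a contraction, $a_n\in[0,1]$ and $\sum_na_n=\infty$. Suppose that $x_n\to\bar x\ne f_0(\bar x)$. Pairing $x_{n+1}-x_n$ with $f_0(\bar x)-\bar x$ and summing shows that $\sum_n\|x_n-Gx_n\|=\infty$.

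## 4. Conclusion

For solvable monotone Lipschitz equilibrium problems and nonexpansive fixed point problems in $\mathbf R^d$, Algorithms 3.1 and 3.2 have summable increments and residuals. Both sums are bounded by a multiple of the initial distance to the solution set, and the plain iteration admits no such bound. For the inertial forward-backward algorithm with parameter $\alpha>1$, finite length holds for all solvable convex problems exactly when $\alpha>3$. The constants produced by Lemma 3.1 grow rapidly with $d$, and their optimal growth is not determined here.

## REFERENCES

[1] *H. Attouch, J. Bolte and B. F. Svaiter*, Convergence of descent methods for semi-algebraic and tame problems, Math. Program., **137**(2013), 91-129.

[2] *H. Attouch and A. Cabot*, Convergence rates of inertial forward-backward algorithms, SIAM J. Optim., **28**(2018), 849-874.

[3] *H. Attouch and J. Peypouquet*, The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$, SIAM J. Optim., **26**(2016), 1824-1834.

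[4] *A. Beck and M. Teboulle*, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci., **2**(2009), 183-202.

[5] *A. Böhm and A. Daniilidis*, Ubiquitous algorithms in convex optimization generate self-contracted sequences, arXiv:2003.04201.

[6] *R. I. Boţ, E. R. Csetnek and D.-K. Nguyen*, Fast optimistic gradient descent ascent (OGDA) method in continuous and discrete time, Found. Comput. Math., **25**(2025), 163-222.

[7] *R. I. Boţ, J. Fadili and D.-K. Nguyen*, The iterates of Nesterov's accelerated algorithm converge in the critical regimes, preprint, 2025.

[8] *R. I. Boţ and D.-K. Nguyen*, Fast Krasnosel'skiĭ-Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$, SIAM J. Numer. Anal., **61**(2023), 2813-2843.

[9] *L. C. Ceng and J. C. Yao*, A relaxed extragradient-like method for a generalized mixed equilibrium problem, a general system of generalized equilibria and a fixed point problem, Nonlinear Anal., **72**(2010), 1922-1937.

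[10] *L. C. Ceng, Z. Yao and T. C. Yin*, Inertial extragradient algorithms for solving generalized equilibria problems.

[11] *A. Chambolle and C. Dossal*, On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm", J. Optim. Theory Appl., **166**(2015), 968-982.

[12] *P. L. Combettes and S. A. Hirstoaga*, Equilibrium programming in Hilbert spaces, J. Nonlinear Convex Anal., **6**(2005), 117-136.

[13] *A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant*, Rectifiability of self-contracted curves in the Euclidean space and applications, J. Geom. Anal., **25**(2015), 1211-1239.

[14] *A. Daniilidis, R. Deville and E. Durand-Cartagena*, Metric and geometric relaxations of self-contracted curves, J. Optim. Theory Appl., **182**(2019), 81-109.

[15] *C. Gupta, S. Balakrishnan and A. Ramdas*, Path length bounds for gradient descent and flow, arXiv:1908.01089.

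[16] *U. Jang and E. K. Ryu*, Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof, preprint, 2025.

[17] *S. Lee and D. Kim*, Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems, Adv. Neural Inf. Process. Syst., **34**(2021).

[18] *P. Manselli and C. Pucci*, Maximum length of steepest descent curves for quasi-convex functions, Geom. Dedicata, **38**(1991), 211-227.

[19] *Y. Nesterov*, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, Soviet Math. Dokl., **27**(1983), 372-376.

[20] *P. Ochs, Y. Chen, T. Brox and T. Pock*, iPiano: inertial proximal algorithm for nonconvex optimization, SIAM J. Imaging Sci., **7**(2014), 1388-1419.

[21] *E. K. Ryu*, Nesterov flow may travel infinitely long to converge to a minimizer, preprint, 2026.

[22] *W. Su, S. Boyd and E. J. Candès*, A differential equation for modeling Nesterov's accelerated gradient method: theory and insights, J. Mach. Learn. Res., **17**(2016), no. 153, 1-43.

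[23] *Y.-X. Yuan and Y. Zhang*, Symplectic extra-gradient type method for solving general non-monotone inclusion problem, preprint, 2024.
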